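# Understanding the Cost of Negative Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph representation learning benefits from negatives drawn from a power of the model's own distribution. Drawing one directly for each of $n$ nodes, among $N$ candidates, takes $nN$ score evaluations. Yang et al. (KDD 2020) proposed to avoid this cost by handing a Markov chain from node to node, on the grounds that adjacent nodes have similar distributions. We determine how much such similarity can save, on every graph and over all algorithms. Up to polylogarithmic factors, the optimal number of evaluations equals a certificate number $\Gamma$ of the graph. A single exact sampler attains it in polylogarithmically many parallel batches, and allowing constant error does not help.

The characterization gives sharp thresholds. Suppose that $N=n$ and that log-weights change by at most $L$ along an edge. The cost is then $\Theta(n^2/\log^k n)$ on a $k$-dimensional grid, $n^{\max\{1,\,2-\ln b/(2L)\}+o(1)}$ on a complete $b$-ary tree, and $n^{\max\{1,\,2-\ln b/L\}+o(1)}$ on a random $(b+1)$-regular graph. Under the Strong Exponential Time Hypothesis, these exponents also bound the running time of algorithms that see the embeddings. We also give a fast exact sampler that is near-optimal on every tree, and show that independent negatives can cost polynomially more than shared ones.

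## 1 Introduction

Embedding methods such as DeepWalk [1] and unsupervised GraphSAGE [2] are trained by contrasting observed node pairs with sampled negative pairs. Traditionally the negatives come from a fixed degree distribution [3], which is cheap to sample. Harder negatives, which depend on the central node, often work better [4]. Yang et al. [5] argued for the rule $p_n(u|v)\propto p_d(u|v)^\alpha$ with $0<\alpha<1$, and replaced the unknown data distribution $p_d$ by the current model. Every node then has its own unnormalized distribution over $N$ candidates, and the main obstacle is computation.

Their sampler, MCNS, rests on an idea specific to graphs. If adjacent nodes have similar distributions, work done for one node should serve its neighbors. MCNS therefore traverses the graph depth-first and continues one Metropolis–Hastings chain throughout, with a few steps per node and no new burn-in. The method is supported by experiments, but it comes without a guarantee. Later analyses of Markov chain and tree-based samplers [6, 7, 8] bound the cost of particular algorithms. To our knowledge, the best saving that similarity between nodes can give has not been determined for any class of graphs.

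In this paper we determine it for all graphs. We allow any randomized algorithm and count the scores that it evaluates. Let $C_\delta$ be the optimal cost of giving every node a negative whose law is within total variation $\delta$ of its target. Our main result, Theorems 1 and 2 together, is

$$\frac{\Gamma}{10(1+\ln n)}\;\le\; C_{1/10}\;\le\; C_0\;\le\; O\big(\Gamma\log^4(nN)\big).$$

Here $\Gamma$ is the worst-case number of scores needed to *certify* that no candidate outweighs the normalizer of its node, when both the normalizers and the best scores to read are known in advance. A sampler knows neither. The proof shows that it does not need to, because the admissible weight matrices form a convex set.

The result leads to a principle: **the saving is governed by how fast neighborhoods grow, compared with how fast the weights drift**. Along a path, similarity saves only a logarithmic factor, so it cannot by itself justify a constant number of steps per node. On a random regular graph, near-linear cost is possible exactly when $\alpha$ is below an explicit threshold. This gives a computational reason for a sub-linear exponent, in addition to the statistical one offered in [5].

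The sampler of Theorem 2 is economical in evaluations, but it solves linear programs. We therefore also give a method whose running time is close to its number of evaluations. It passes a shortlist of candidates down a forest, and it is exact and near-optimal on every tree (§4). In §5 we compute the cost on three graph families and test the lower bounds against three changes of the model.

## 2 Framework

This section formalizes similarity between nodes, defines the cost of a sampler, and introduces the certificate number.

### 2.1 Smooth Weights

Let $V$ be a set of $n$ central nodes with a metric $d$, and let $U$ be a set of $N\ge2$ candidates. A function $f:V\to[0,\infty)$ is *smooth* if

$$f(v)\le e^{d(v,c)}f(c)\qquad\text{for all }v,c\in V.$$

Sums, maxima, minima and nonnegative multiples of smooth functions are smooth. A weight matrix $w:V\times U\to[0,\infty)$ is smooth if each column $w(\cdot,u)$ is. Each column is then either zero or positive. For $w\neq0$, the target distribution of node $v$ is

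$$\pi(u|v)=\frac{w(v,u)}{Z(v)},\qquad Z(v)=\sum_u w(v,u).$$

In the setting of [5], $w$ is the $\alpha$-th power of a positive affinity computed by the encoder. If the log-affinity changes by at most $L_0$ along each edge of a connected graph $G$, then $w$ is smooth for $d=L\cdot\operatorname{dist}_G$ with $L=\alpha L_0$. Other metrics are also useful. For instance, softmax weights $\exp(\alpha\langle y_v,x_u\rangle)$ are always smooth for $d(v,c)=\alpha\|y_v-y_c\|\max_u\|x_u\|$, after merging nodes with equal embeddings.

### 2.2 Samplers and Their Cost

A *sampler* knows $d$, reads entries of $w$ adaptively, and outputs a candidate $X_v$ for every $v$. It has *error* $\delta$ if, for every smooth $w\ne0$ and every $v$, the law of $X_v$ is within total variation $\delta$ of $\pi(\cdot|v)$. It is *exact* if $\delta=0$.

Its *cost* is its worst-case expected number of reads, plus $n$ for writing the output. We write $C_\delta$ for the infimum of the cost over samplers with error $\delta$. Arithmetic on real numbers is exact.

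As in MCNS, the outputs at different nodes may be dependent. Correct marginals suffice for an unbiased estimate of a sum of per-node gradients, and $k$ independent runs give each node $k$ independent negatives.

### 2.3 Certificates

An entry $(c,u)$ *clears* the entry $(v,u)$ if

$$w(c,u)\,e^{d(c,v)}\le Z(v).\tag{1}$$

In that case the value at $(c,u)$, together with smoothness, proves that $w(v,u)\le Z(v)$. Every entry clears itself. A *certificate* is a set of entries that together clear all $nN$ entries. Let $\tau(w)$ be the smallest size of a certificate, and define

$$\Gamma=\max_{w\text{ smooth}}\tau(w).$$

A certificate meets every column, so $N\le\Gamma\le nN$. The zero matrix has $\tau=N$ and does not affect the maximum.

We also use a simpler quantity. Let $\operatorname{pack}(r)$ be the largest size of a subset of $V$ whose pairwise distances exceed $r$, and put

$$\Phi=\sup_{r\ge0}\ \operatorname{pack}(r)\min\{N,e^r\}.$$

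Note that $\Phi\ge\max\{n,N\}$.

## 3 Understanding the Cost of Negative Sampling

We first show that a sampler must in effect read a certificate. We then show that it can find one, and finally relate $\Gamma$ to the geometry of the graph.

### 3.1 How many evaluations does any sampler need?

**Theorem 1 (Lower Bound).** *For every metric,*

$$C_{1/10}\ge\frac{\Gamma}{10(1+\ln n)},\qquad C_{1/10}\ge\frac{\Phi}{10},\qquad \Gamma\ge\max\Big\{n,\frac\Phi2\Big\}.$$

**Proof.** Call an entry *light* if $\pi(u|v)\le1/10$. Call a nonnegative function $y$ on entries a *packing* if the entries cleared by any single entry have total $y$-mass at most 1. Write $|y|$ for its total mass. The following lemma is the usual argument for randomized certificate complexity [9], applied to a smooth spike.

**Lemma 1.** *If $y$ is a packing for $w$ supported on light entries, then a sampler with error $1/10$ makes at least $|y|/5$ reads on $w$ in expectation.*

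**Proof.** Fix a light entry $(v,u)$. Let $w'$ agree with $w$ outside column $u$, and put

$$w'(c,u)=\max\{w(c,u),\ Z(v)e^{-d(c,v)}\}.$$

This matrix is smooth, and it gives $u$ probability at least $1/2$ at $v$. Thus $X_v=u$ has probability at most $1/5$ on $w$ and at least $2/5$ on $w'$.

Run the sampler on both matrices with the same randomness. The runs agree until they read an entry where the matrices differ, and every such entry clears $(v,u)$ in $w$. Hence, with probability at least $1/5$, the run on $w$ reads an entry that clears $(v,u)$. Multiply by $y(v,u)$ and sum over all entries. Each read contributes at most 1 to the sum. ∎

Take $w\neq0$ with $\tau(w)=\Gamma$. Finding a certificate is a set cover problem whose sets have at most $n$ elements. For such problems, the integral optimum is at most $1+\ln n$ times the fractional optimum [10]. By linear programming duality, there is a packing with $|y|\ge\Gamma/(1+\ln n)$.

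Each value of $y$ is at most 1, and each row has fewer than 10 entries that are not light. Deleting those entries and applying Lemma 1 gives at least $\Gamma/(5(1+\ln n))-2n$ expected reads. The first inequality follows.

Next, let $P\subseteq V$ attain $\operatorname{pack}(r)$, and put $K=\min\{N,\lfloor e^r\rfloor\}$. Let $w(c,u)=e^{d(c,P)}/K$ on $K$ columns, and let the other columns be zero. For $v\in P$ and a nonzero column, (1) reads

$$d(c,P)+d(c,v)\le\ln K.$$

This fails unless $v$ is the unique nearest point of $P$ to $c$, since otherwise the left side exceeds $r$. So the indicator of these $K|P|$ entries is a packing, and $\Gamma\ge K|P|$. Taking $r=0$ gives $\Gamma\ge n$, and taking the supremum gives $\Gamma\ge\Phi/2$.

If $K\ge10$, Lemma 1 gives cost at least $K|P|/5\ge|P|\min\{N,e^r\}/10$. If $K<10$, the latter quantity is less than $n$. This proves the second inequality. ∎

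### 3.2 How many evaluations suffice?

**Theorem 2 (Optimal Sampler).** *There is one exact sampler that, given any metric $d$, has cost $O(\Gamma\log^4(nN))$. It reads its entries in $O(\log^2(nN))$ nonadaptive batches. It chooses each batch by solving at most one linear program of size polynomial in $n$ and $N$.*

**Proof.** We first solve a threshold problem, and then reduce sampling to a sequence of such problems.

Fix a known, positive, smooth function $m$ and an integer $M\ge1$. Let $\mathcal W$ be the set of smooth matrices $g$ with $\sum_ug(v,u)\le Mm(v)$ for all $v$. This set is a bounded polytope. For a smooth matrix $g$, say that $(c,u)$ *settles* $(v,u)$ if

$$c=v\qquad\text{or}\qquad g(c,u)e^{d(c,v)}\le m(v).$$

After reading such an entry, we either know $g(v,u)$ or know that it is at most $m(v)$.

A *plan* consists of numbers $x(c,u)\in[0,1]$ and, for each entry $(v,u)$, a probability distribution $a(\cdot|v,u)$ on $V$ with $a(c|v,u)\le x(c,u)$. Its *size* is $\sum_{c,u}x(c,u)$. Its *loss* at $(v,u)$ is

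$$\ell_{v,u}(a,g)=\sum_{c\ne v}a(c|v,u)\,\frac{g(c,u)e^{d(c,v)}}{m(v)}.$$

**Lemma 2.** *For each $g\in\mathcal W$, there is a plan of size at most $40M\Gamma$ whose loss is at most $1/4$ at every entry.*

**Proof.** Call $(v,u)$ large if $g(v,u)>m(v)/8$. There are at most $8Mn\le8M\Gamma$ large entries. For these, set $x(v,u)=a(v|v,u)=1$, so that their loss is zero.

Color the columns independently and uniformly with $16M$ colors. For each color, set all columns of other colors to zero and take a smallest certificate of the resulting smooth matrix. Let $H$ be the union of these certificates, so that $|H|\le16M\Gamma$.

Fix an entry $(v,u)$ that is not large. The other columns with the color of $u$ have expected total weight at most $m(v)/16$ in row $v$. Let $\mathcal E$ be the event that this total is at most $m(v)/8$. By Markov's inequality, $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, the color of $u$ has row sum at most $m(v)/4$ at $v$. Hence $H$ contains an entry $(c,u)$ with

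$$g(c,u)e^{d(c,v)}\le m(v)/4.$$

Let $a(\cdot|v,u)$ be the conditional law, given $\mathcal E$, of the first such $c$ in a fixed order. The loss is then at most $1/4$, and $a(c|v,u)\le2\Pr[(c,u)\in H]$. For entries that are not large, set $x(c,u)=\min\{1,2\Pr[(c,u)\in H]\}$. The size of the plan is at most $8M\Gamma+32M\Gamma$. ∎

The plan in Lemma 2 depends on $g$, which we do not know. Convexity removes this dependence.

**Lemma 3.** *There is a procedure that, for every smooth $g$, settles all entries in $O(\log(nN))$ batches. If $g\in\mathcal W$, it makes $O(M\Gamma\log(nN))$ reads in expectation.*

**Proof.** Let $R$ be the set of entries that are not yet settled. The plans of size at most $40M\Gamma$ form a compact convex set, and the total loss over $R$ is bilinear in the plan and the matrix. By the minimax theorem and Lemma 2, one such plan satisfies

$$\max_{g'\in\mathcal W}\ \sum_{(v,u)\in R}\ell_{v,u}(a,g')\le\frac{|R|}4.\tag{2}$$

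Choose a plan of smallest size subject to (2). Dualizing the maximum turns this choice into one linear program of polynomial size, which does not involve $\Gamma$. Read each entry $(c,u)$ independently with probability $x(c,u)$.

Suppose that $g\in\mathcal W$. Fix $(v,u)\in R$ and write $\ell=\ell_{v,u}(a,g)$. The nodes $c$ for which $(c,u)$ fails to settle $(v,u)$ have total $a$-mass at most $\ell$. The settling entries therefore have total $x$-mass at least $1-\ell$. One of them is read with probability at least

$$1-e^{-\max\{0,1-\ell\}}\ \ge\ (1-e^{-1})(1-\ell).$$

By (2), the expected number of entries of $R$ that become settled is at least $\frac34(1-e^{-1})|R|\ge0.47|R|$. After $\lceil2\log_2(nN)\rceil$ batches, at most one entry remains in expectation. A last batch reads whatever remains, so the procedure is correct whether or not $g\in\mathcal W$. ∎

We now turn to sampling. Read one row and discard the zero columns. Draw independent standard exponentials $E_u$, **shared by all nodes**, and put

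$$\tilde w(v,u)=w(v,u)/E_u.\tag{3}$$

The matrix $\tilde w$ is smooth. For fixed $v$, the times $T_u=1/\tilde w(v,u)$ are independent exponentials with rates $w(v,u)$. Hence $\arg\max_u\tilde w(v,u)$ is almost surely unique and has law $\pi(\cdot|v)$. This is the Gumbel-max trick [11, 12]. It remains to find the maximum of every row.

We obtain thresholds by random halving, as in [13]. Let $U_0$ be the set of nonzero columns, and fix $u_0\in U_0$. Let $U_{j+1}$ contain $u_0$ and, independently with probability $1/2$, each other member of $U_j$. Define

$$m_j(v)=\max_{u\in U_j}\tilde w(v,u),\qquad g_j(v,u)=\mathbf 1\{u\in U_j\}\min\{\tilde w(v,u),\,2m_{j+1}(v)\}.$$

Both are smooth. Put $\lambda=4\ln(2nN)$ and $M=\lceil6\lambda(1+\ln N)\rceil$.

**Lemma 4.** *For each $j$ and $v$, we have $\sum_ug_j(v,u)\le Mm_{j+1}(v)$ except with probability $2(2nN)^{-2}$.*

**Proof.** Condition on $U_j$. The claim is immediate if $|U_j|\le\lambda$. Otherwise choose $t$ so that the probabilities $p_u=\Pr[T_u\le t]$ sum to $\lambda$ over $U_j$.

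The probability that no $u\in U_{j+1}$ has $T_u\le t$ is at most $\prod_u(1-p_u/2)\le e^{-\lambda/2}$. Outside that event, $1/m_{j+1}(v)\le t$, and so

$$\frac{\sum_ug_j(v,u)}{m_{j+1}(v)}\le2Y,\qquad Y=\sum_{u\in U_j}\min\{1,t/T_u\}.$$

The exponential distribution function is concave, which gives

$$\mathbb E\min\{1,t/T_u\}=\int_0^1\Pr[T_u\le t/s]\,ds\le\int_0^1\min\{1,p_u/s\}\,ds=p_u\Big(1+\ln\frac1{p_u}\Big).$$

By Jensen's inequality, $\mathbb EY\le\lambda(1+\ln N)$. The terms of $Y$ are independent and lie in $[0,1]$, so $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$. It follows that $\Pr[Y>3\lambda(1+\ln N)]\le e^{-\lambda}$. The total failure probability is at most $2e^{-\lambda/2}=2(2nN)^{-2}$. ∎

To finish the proof of Theorem 2, let $J=\lceil\log_2N\rceil$. Read all columns of $U_J$, which takes at most $2n$ reads in expectation and determines $m_J$. For $j=J-1,\dots,0$, apply Lemma 3 to $g=g_j$ with threshold $m=m_{j+1}$. Each read of $g_j$ needs at most one read of $w$.

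Afterwards, every entry with $u\in U_j$ has either been read or satisfies $g_j(v,u)\le m_{j+1}(v)$. In the second case $\tilde w(v,u)\le m_{j+1}(v)$. We therefore know $m_j(v)$ and the candidate attaining it, for every $v$. At $j=0$ these candidates are exact samples.

When $g_j\in\mathcal W$, stage $j$ makes $O(M\Gamma\log(nN))$ reads in expectation. By Lemma 4, the opposite event has probability at most $2n(2nN)^{-2}$. It costs at most $nN$ reads, because no entry needs to be read twice. Summing over the $J$ stages proves the theorem. ∎

The same bounds hold for estimating each normalizer $Z(v)$ within a factor 1.3 with probability $2/3$. Indeed, $1/m_0(v)$ is exponential with mean $1/Z(v)$, so a constant number of runs suffices. Conversely, the spike in Lemma 1 multiplies $Z(v)$ by at least $1.9>1.3^2$.

### 3.3 The Principle of Amortization

Theorems 1 and 2 reduce a question about adaptive algorithms to an extremal problem about one matrix. The next bound helps to solve that problem. Let $\operatorname{hole}(t)$ be the least integer $a\ge1$ such that any two $a$-element subsets of $V$ are within distance $t$ of each other.

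**Theorem 3 (Geometric Bound).** *With $T=\lceil\ln N\rceil$,*

$$\Gamma\le30\,(\operatorname{diam}V+2)\sum_{t=0}^{T}\operatorname{hole}(t)\,e^t.$$

**Proof.** Fix a smooth $w\ne0$. Since $Z$ is smooth, at most $\operatorname{diam}V+2$ of the levels $V_k=\{v:e^k\le Z(v)<e^{k+1}\}$ are nonempty. We clear each level separately.

For a column $u$, let $t_u$ be the largest $t\in\{1,\dots,T\}$ for which the set

$$A=\{c\in V_k:w(c,u)\le e^{k-t}\}$$

contains at least half of $V_k$. Put $t_u=0$ if there is no such $t$. We claim that $2\operatorname{hole}(t_u)$ entries clear $V_k\times\{u\}$.

If $t_u=0$, take all of $V_k$, and note that $\operatorname{hole}(0)>n/2$. If $t_u=t\ge1$ and $|A|<\operatorname{hole}(t)$, again take all of $V_k$. Otherwise take any $\operatorname{hole}(t)$ nodes of $A$. They clear every node of $V_k$ within distance $t$ of them. Fewer than $\operatorname{hole}(t)$ nodes remain, and we add those. This proves the claim.

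If $t_u=t<T$, then column $u$ has total weight greater than $|V_k|e^{k-t-1}/2$ on $V_k$. All columns together have weight less than $|V_k|e^{k+1}$ there. So at most $2e^{t+2}$ columns have $t_u=t$. The same bound holds for $t=T$, because $N\le e^T$. Summing and using $4e^2<30$ completes the proof. ∎

Two consequences guide the rest of the paper.

**(Growth)** If every ball of radius $\ln N$ has at most $W$ nodes, then $\operatorname{pack}(\ln N)\ge n/W$, and every sampler with error $1/10$ costs at least $nN/(10W)$. Conversely, if $\operatorname{hole}(t)\le 1+ne^{-t}\operatorname{polylog}n$ and the diameter is polylogarithmic, then the cost is near-linear in $n+N$.

**(Exponent)** The metric is proportional to $\alpha$. Lowering $\alpha$ therefore enlarges every ball, and on a graph of exponential growth this changes the exponent of the cost.

The simpler quantity $\Phi$ cannot replace $\Gamma$ in general. Take $V=[2^D]\times\{0,1\}^D$ and $N=n=4^D$. Let $\ell(\sigma,\sigma')$ be $D$ minus the length of the common prefix of two strings, and set

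$$d\big((i,\sigma),(i',\sigma')\big)=\big(D\,\mathbf 1\{i\ne i'\}+\ell(\sigma,\sigma')\big)\ln2.$$

For $0\le j\le D$, counting prefixes gives $\operatorname{pack}(j\ln2)\le4^D2^{-j}$ and $\operatorname{pack}((D+j)\ln2)\le2^{D-j}$. Hence $\Phi\le2n$.

Now assign $\lfloor2^D/(D+2)\rfloor$ columns to each string $\sigma$, each with weight $2^{-D-\ell(\sigma,\sigma')}$ at $(i',\sigma')$. Let the other columns be zero. Every row sum is less than 1, since $\sum_\sigma2^{-\ell(\sigma,\sigma')}=1+D/2$. In a column assigned to $\sigma$, the row $(i,\sigma)$ can thus be cleared only from a row with the same $i$. Each of these columns needs $2^D$ entries, so $\Gamma=\Omega(n^{3/2}/\log n)$.

## 4 Method

### 4.1 Shortlist Negative Sampling

We now give a sampler with little overhead. Like MCNS, it moves through the nodes and reuses earlier work. It carries a list of candidates in place of a single state.

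Fix a rooted forest on $V$, and give each of its edges the length $d$. Let $H(v)$ be the length of the longest downward path from $v$. If $v$ has parent $p$, put $r(v)=d(p,v)+H(v)$, so that $r(v)\le H(p)$.

> **Algorithm 1: Shortlist Negative Sampling**
>
> Draw the shared variables $E_u$ of (3). For each node $v$, parents before children:
>
> 1. If $v$ is a root, set $I_v=U$. Otherwise, with $p$ its parent, set $I_v=\{u\in S_p:\tilde w(p,u)\ge e^{-2r(v)}m(p)\}$.
> 2. Evaluate $\tilde w(v,u)$ for $u\in I_v$. Let $m(v)$ be the largest value, and output its candidate as $X_v$.
> 3. Store the shortlist $S_v=\{u\in I_v:\tilde w(v,u)\ge e^{-2H(v)}m(v)\}$ in decreasing order of $\tilde w(v,u)$.

**Theorem 4 (Shortlist Sampler).** *Algorithm 1 is exact. Its expected number of reads is at most*

$$N\cdot\#\{\text{roots}\}+\sum_{v\text{ not a root}}\min\{N,e^{2r(v)}\}.\tag{4}$$

*Given the forest, its other work is at most $O(\log N)$ times its number of reads.*

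**Proof.** Let $m^*(v)=\max_{u\in U}\tilde w(v,u)$. We show by induction that $m(v)=m^*(v)$ and that $S_v$ contains every $u$ with $\tilde w(v,u)\ge e^{-2H(v)}m^*(v)$. This is clear at a root.

For such a candidate $u$ at a node $v$ with parent $p$, smoothness of $\tilde w$ and of $m^*$ gives

$$\tilde w(p,u)\ge e^{-d(p,v)-2H(v)}m^*(v)\ge e^{-2r(v)}m^*(p).$$

Since $r(v)\le H(p)$, the candidate belongs to $S_p$, and hence to $I_v$. In particular, $I_v$ contains the maximizer at $v$. This completes the induction and proves exactness.

To bound $|I_v|$, consider the times $T_u=1/\tilde w(p,u)$. Their minimum $T$ has mean $1/Z(p)$. Given $T$ and the candidate attaining it, each other time equals $T$ plus an exponential of rate $w(p,u)$. For $\theta\ge1$, the expected number of times that are at most $\theta T$ is therefore at most $1+(\theta-1)Z(p)\,\mathbb ET=\theta$. Take $\theta=e^{2r(v)}$.

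Finally, $I_v$ is a prefix of $S_p$, so sorting accounts for the remaining work. ∎

### 4.2 Choosing the Forest

**Corollary 1.**

*(a) Fix $L>0$, and let $d=L\cdot\operatorname{dist}_G$ for a tree $G$. With $G$ itself as the forest, rooted anywhere, Algorithm 1 has cost $O(\Phi\log^2N)$. Thus the optimal cost on every tree is $\Phi$, up to logarithmic factors.*

*(b) For every metric $d$, there is a greedily constructed forest with cost $O(\Phi'\log(2+\ln N))$, where $\Phi'$ is the value of $\Phi$ for the metric $8d$. Up to this doubly logarithmic factor, Algorithm 1 at exponent $\alpha$ is therefore as cheap as the best sampler at exponent $8\alpha$.*

**Proof.** (a) Meir and Moon [14] proved that, in a tree, the least number of balls of radius $j$ covering all nodes equals the largest size of a set with pairwise graph distances greater than $2j$. Take such a cover, which has $\operatorname{pack}(2Lj)$ centers.

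A node $v$ of height at least $j$ has a descendant exactly $j$ steps below it. The center covering that descendant lies in the subtree of $v$, at most $2j$ steps below $v$. Hence at most $(2j+1)\operatorname{pack}(2Lj)$ nodes have height at least $j$.

Put $R=\lceil\ln N/(2L)\rceil$. In (4), the non-root nodes of height $j<R$ contribute at most $(2j+1)e^{2L}\Phi$. The nodes of height at least $R$ contribute at most $(2R+1)\Phi$, and the root contributes $N\le\Phi$. Summing proves (a).

(b) We use nested nets, as in cover trees [15]. Put $P_{-1}=V$. For $j\ge0$, let $P_j$ be a maximal subset of $P_{j-1}$ with pairwise distances greater than $2^j$. Stop at the first $J\ge0$ with $e^{8\cdot2^J}\ge N$, and let $P_J$ be the set of roots.

Give each $v\in P_{j-1}\setminus P_j$ a parent in $P_j$ within distance $2^j$. Then $r(v)<2^{j+1}$. For $j\ge1$, these nodes contribute at most

$$\operatorname{pack}(2^{j-1})\min\{N,e^{8\cdot2^{j-1}}\}\le\Phi'.$$

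The case $j=0$ contributes at most $e^4n$, and the roots contribute at most $\Phi'$. The last statement follows from Theorem 1. ∎

## 5 Results on Graph Families

### 5.1 Setup

Throughout this section, $N=n$ and $d=L\cdot\operatorname{dist}_G$. The constant $L>0$, the dimension $k\ge1$ and the branching number $b\ge2$ are fixed as $n\to\infty$. We consider grids with equal sides, complete $b$-ary trees, and uniformly random $(b+1)$-regular graphs. Statements about the last family hold with probability tending to 1 over the choice of the graph.

### 5.2 Results

**Theorem 5.** *For every $\delta\in[0,1/10]$, the optimal cost is as follows.*

| Graph | $C_\delta$ | Near-linear exactly when | Attained by |
|---|---|---|---|
| $k$-dimensional grid | $\Theta(n^2/\log^kn)$ | never | Algorithm 1 |
| complete $b$-ary tree | $n^{\max\{1,\,2-\ln b/(2L)\}+o(1)}$ | $\alpha\le\ln b/(2L_0)$ | Algorithm 1 |
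| random $(b+1)$-regular graph | $n^{\max\{1,\,2-\ln b/L\}+o(1)}$ | $\alpha\le\ln b/L_0$ | Theorem 2 |

**Proof.** *Grids.* A ball of $d$-radius $\ln n$ has $O(\log^kn)$ nodes, so Theorem 1 gives the lower bound. For the upper bound, put $R=\lceil\ln n/(2L)\rceil$. Choose $O(n/R^k)$ roots such that every node is within $R$ steps of a root, and take a breadth-first forest. Each root has $O(i^k)$ nodes at depth $i\ge1$ below it, and these satisfy $r(v)\le L(R-i+1)$. Its tree contributes $O(n)\big(1+\sum_ii^ke^{-2Li}\big)=O(n)$ to (4).

*Trees.* The root and the nodes of height at least $j$ cover the tree with radius $j$. Choosing one leaf below each node of height $j$ gives a set with pairwise graph distances greater than $2j$. Therefore $\operatorname{pack}(2Lj)=\Theta(1+nb^{-j})$, and

$$\Phi=\Theta\big(n^{\max\{1,\,2-\ln b/(2L)\}}\big).$$

Apply Theorem 1 and Corollary 1(a).

*Random regular graphs.* A ball of graph radius $j$ has at most $3b^j$ nodes, so $\operatorname{pack}(Lj)\ge n/(3b^j)$. Taking $j=0$ and $j=\lfloor\ln n/L\rfloor$ in $\Phi$ gives the lower bound. The upper bound uses the following lemma, proved in Appendix A.1.

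**Lemma 5.** *Fix $1<\kappa<b$. With probability tending to 1, for every $a\ge1$, any two sets of $a$ nodes are within graph distance $\log_\kappa(n/a)+O(\log\log n)$.*

The lemma gives diameter $O(\log n)$ and $\operatorname{hole}(t)\le1+n\kappa^{-t/L}(\log n)^{O(1)}$. By Theorem 3,

$$\Gamma\le n^{\max\{1,\,2-\ln\kappa/L\}}(\log n)^{O(1)}.$$

Apply Theorem 2 and let $\kappa$ tend to $b$. ∎

The table shows what a traversal loses. If smoothness is assumed only along a path through the nodes, the cost is $\Theta(n^2/\log n)$. If it is assumed only along a spanning tree of a $(b+1)$-regular graph, the Meir–Moon identity gives $\operatorname{pack}(2Lj)\ge n/(3b^j)$. The cost is then $\Omega(n^{2-\ln b/(2L)})$, whichever tree is chosen. On a random regular graph with $L>\frac12\ln b$, the edges outside the tree therefore yield a further polynomial saving.

### 5.3 Analysis

Theorem 1 treats the weights as a black box. A practical sampler can inspect the embeddings, and MCNS does so to propose nearby candidates. Under the Strong Exponential Time Hypothesis for randomized algorithms (SETH), such access does not lower the exponents in the table.

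**Theorem 6 (Access to Embeddings).** *Assume SETH, and let $L$ be rational. Consider a sequence of sizes $n$ with bounded consecutive ratios. Suppose that in time $n^{1+o(1)}$ one can construct, possibly at random, an $n$-node graph, a number $r_n$, and a set $P_n$ with pairwise $d$-distances greater than $r_n$, such that*

$$|P_n|\min\{n,e^{r_n}\}\ge n^{\rho-o(1)}\qquad\text{for some }\rho>1.$$

*Let $\varepsilon>0$. Then no algorithm for these graphs, given vectors $y_v,x_u\in\mathbb R^q$ for which $w(v,u)=e^{\langle y_v,x_u\rangle}$ is smooth, samples with error $1/10$ in time $n^{\rho-\varepsilon}\operatorname{poly}(q)$.*

The proof is in Appendix A.2. The sets used for the lower bounds in Theorem 5 can be found greedily in near-linear time, so the theorem applies to all three families. On grids and complete trees, Algorithm 1 thus has the optimal exponent for running time, in dimension $n^{o(1)}$, as well as for evaluations.

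### 5.4 Further Understanding

Two questions about the model remain. The spike in Lemma 1 only forces an error at one node, so one may ask whether a small *average* error is cheaper. Both of our samplers share randomness between nodes, so one may also ask whether this is necessary.

**Theorem 7.**

*(a) Consider any row of Theorem 5, with parameters for which the exponent exceeds 1. There is a constant $\delta>0$ such that the lower bound still holds for samplers whose total variation error, averaged over the nodes, is at most $\delta$.*

*(b) On the complete $b$-ary tree, suppose that the joint law of the outputs must be within total variation $1/10$ of $\prod_v\pi(\cdot|v)$. Then the optimal cost is $\Theta\big(n^{1+2L/(2L+\ln b)}\big)$.*

For example, when $2L=\ln b$, shared negatives cost $n^{1+o(1)}$ and independent negatives cost $\Theta(n^{3/2})$.

**Proof.** Both parts use an elementary fact about search.

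**Lemma 6.** *Let $\xi$ be uniform on $K$ values. Suppose that a sequence of probes agrees, up to and including its first probe equal to $\xi$, with a sequence independent of $\xi$. If some probe equals $\xi$ with probability $p$, then the expected number of probes is at least $Kp^2/2$.*

**Proof.** The first $i$ probes contain $\xi$ with probability at most $i/K$. So there are more than $i$ probes with probability at least $p-i/K$. Sum over $i\ge0$. ∎

(a) Let $P$ be the set of leaves for the tree, and let $P=V$ otherwise. Then $|P|\ge n/2$. In the stated range of parameters,

$$S=\max_{v\in P}\sum_{v'\in P}e^{-d(v,v')}=O(1).$$

Draw independent uniform candidates $\xi_v$ for $v\in P$, and define the smooth matrix

$$w(c,u)=\max\Big\{\frac{e^{d(c,P)}}{N},\ \max_{v\in P:\ \xi_v=u}e^{-d(c,v)}\Big\}.$$

For $v\in P$ we have $\pi(\xi_v|v)\ge1/(1+S)$. Take $\delta=1/(4+4S)$. Then $\Pr[X_v=\xi_v]$ is at least $1/(2+2S)$ on average over $P$.

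Say that $c$ *sees* $v\in P$ if $d(c,P)+d(c,v)<\ln N$. The spike of $v$ changes only entries $(c,\xi_v)$ for which $c$ sees $v$. Let the probes for $v$ be the candidates read at nodes that see $v$, followed by $X_v$. Lemma 6 applies, by comparison with the run in which the spike of $v$ is absent. By convexity, the expected total number of probes is $\Omega(nN)$.

All nodes seen by $c$ lie within $d$-distance $\ln N$ of the point of $P$ nearest to $c$. For the three families, their number $W$ is therefore $O(\log^kn)$, $O(n^{\ln b/(2L)})$ and $O(n^{\ln b/L})$, respectively. Each read gives at most $W$ probes, so the cost is $\Omega(nN/W)$.

(b) Let $j$ be the largest integer with $b^je^{2Lj}\le N$, and put $K=\lfloor e^{2Lj}\rfloor=\Theta(n^{2L/(2L+\ln b)})$. Form $b^j$ disjoint blocks of $K$ candidates, and give all other candidates weight zero. For every subtree of height $j$ and every block, mark one candidate of the block independently and uniformly.

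At depth $i$ within such a subtree, give its marked candidates weight $e^{Li}$ and the other block candidates weight $e^{-Li}$. Above these subtrees, all block candidates have weight 1. This matrix is smooth.

At each of the $b^j$ leaves of a subtree, each of its marked candidates has probability at least $1/(2b^j)$. Independent exact samples would contain a given marked candidate with probability at least $1-e^{-1/2}>0.39$. The sampler's outputs at these leaves thus contain it with probability at least $0.29$.

For each pair of a subtree and a block, apply Lemma 6 to the reads, followed by the outputs, that lie in that subtree and block. Each pair needs at least $0.04K$ probes in expectation. There are at least $n/2$ pairs, and each read or output belongs to at most one. The cost is $\Omega(nK)$.

For the upper bound, read all rows at height at least $j$, which costs $O(nN/b^j)=O(nK)$. For any other node $v$, let $c$ be its ancestor at height $j$. Propose $u\sim\pi(\cdot|c)$ and accept with probability $e^{-Lj}w(v,u)/w(c,u)$, which lies in $[e^{-2Lj},1]$. This gives independent exact samples with $O(K)$ expected reads per node. ∎

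## 6 Related Work

**Negative Sampling.** The degree-based rule comes from word2vec [3], and PinSAGE [4] adds hard negatives. Yang et al. [5] proposed both the sub-linear rule and the reuse of a chain across adjacent nodes. Chehab et al. [16] study the statistically best noise distribution and note that it may be hard to sample. Yau et al. [6] prove convergence of contrastive training with persistent Markov chains. We take the target distributions as given and ask what it must cost to sample them.

**Amortized Softmax Sampling.** The work closest in purpose is Canopy [7], which combines cover trees with rejection sampling to share computation among nearby data points. Monath et al. [8] cluster the candidates to build proposals. Both give upper bounds for a specific method under geometric assumptions. Reusing one Gumbel perturbation across queries is due to Mussmann and Ermon [12], and is refined by lazy perturbation in [17]. Both of those works rely on inner product search. Our contribution is a sampler that matches a lower bound on every metric. Other recent work treats exact sampling of a single distribution from interval bounds on its weights [18], and attention computed through a vector search oracle [19].

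**Lower Bounds and Certificates.** Alman and Song [20] located a SETH threshold for approximate attention in terms of the size of the entries, and Haverbeck et al. [21] give further hardness results. Theorem 6 instead prescribes the geometry of the queries, and relies on the distributed PCP theorem of Abboud, Rubinstein and Williams [22]. Certificates also govern the certified maximization of one Lipschitz function on a Euclidean domain [23, 24]. Our problem couples $N$ functions through their sum, on an arbitrary metric space. That coupling gives the convex set used in Lemma 3.

## 7 Conclusion

We have determined, up to polylogarithmic factors, how many evaluations are needed to draw model-based negatives for all nodes when nearby nodes have similar weights. The answer is the certificate number $\Gamma$ on every graph, for both exact and approximate sampling. It shows that reuse between neighbors can save a polynomial factor, but only when the graph grows quickly, and that the full saving can require shared randomness and edges outside any spanning tree.

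These are worst-case results, so they do not contradict the empirical success of MCNS. They show that explaining it requires an assumption beyond similarity of adjacent nodes. One algorithmic question remains open. On random regular graphs we attain the optimal number of evaluations, but we do not know whether the same exponent can be attained in running time.

## A Appendix

### A.1 Proof of Lemma 5

We use two standard facts about random $(b+1)$-regular graphs.

- There is $\eta>0$ such that, with probability tending to 1, every set $S$ with $|S|\le\eta n$ has at least $(\kappa-1)|S|$ neighbors outside $S$ [25, §4.6].
- The configuration model pairs $b+1$ half-edges per node uniformly at random. It is simple with probability bounded away from zero, and it is uniform when conditioned on being simple.

The argument grows two balls, as in the diameter proof of [26], and takes a union bound over starting sets.

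Let $K_0\ge1$ be a large constant, and put $\phi=K_0\sqrt{an\ln n}$. Suppose first that $(b+2)\phi\le\eta n$. This holds for all $a\le a_0$, where $a_0=\Theta(n/\ln n)$.

Fix sets $A$ and $B$ of size $a$ in the configuration model. Grow a ball around $A$ layer by layer, each time revealing the partners of all half-edges of the current ball. Stop as soon as the ball has at least $\phi$ nodes. It then has at most $(b+2)\phi$ nodes. Do the same for $B$.

Call $(A,B)$ *bad* if both balls reach size $\phi$, they are disjoint, each has at least $s=(\kappa-1)\phi$ unrevealed half-edges, and no edge joins them.

Given what has been revealed, the remaining pairing is uniform. Pair the unrevealed half-edges of the first ball one at a time. This takes at least $s/2$ steps. Until the second ball is hit, each step hits it with probability at least $s/((b+1)n)$. Therefore

$$\Pr[(A,B)\text{ is bad}]\le\exp\Big(-\frac{s^2}{2(b+1)n}\Big)\le n^{-4a}$$

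when $K_0$ is large enough. There are at most $n^{2a}$ pairs for each $a$. With probability tending to 1 no pair is bad, and this remains true after conditioning on simplicity.

Now suppose that the expansion property also holds. Each ball reaches size $\phi$ within $\lceil\log_\kappa(\phi/a)\rceil$ steps, and at least $s$ edges leave it. If the balls are disjoint, none of those edges has been revealed. Since the pair is not bad, the balls intersect or are adjacent. Hence

$$\operatorname{dist}_G(A,B)\le2\log_\kappa(\phi/a)+3=\log_\kappa(n/a)+O(\log\log n).$$

For $a>a_0$, pass to subsets of size $a_0$, which gives distance $O(\log\log n)$. ∎

### A.2 Proof of Theorem 6

We use the following result [22, Theorem 1.3 of the arXiv version]. The input consists of two collections $\mathcal A,\mathcal B$, each of $n$ subsets of a universe of size $n^{o(1)}$. Every member of $\mathcal B$ has the same size $s$. Put $\theta(B,A)=|A\cap B|/s$. Under SETH, for every $\varepsilon'>0$, no algorithm running in time $O(n^{2-\varepsilon'})$ distinguishes between two cases:

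- some pair has $\theta=1$;
- every pair has $\theta\le\eta$, where $\eta=2^{-(\log n)^{1-o(1)}}$.

Repeating sets, we may assume that $n$ belongs to our sequence. Write $P=P_n$, $r=\lfloor\min\{r_n,\ln n\}\rfloor$ and $K=\lfloor e^r\rfloor$. Split $\mathcal B$ into blocks of size $|P|$ and $\mathcal A$ into blocks of size $K$, padding by repetition. There are at most $n^{2-\rho+o(1)}$ pairs of blocks.

For one pair of blocks, assign the sets $B_v$ of the first to the nodes $v\in P$. Assign the sets $A_u$ of the second to $K$ candidates. Let $v(c)$ be a point of $P$ nearest to $c$, and put $\varphi(c)=\max\{0,r/2-d(c,P)\}$. Define

$$y_c=\Big(\tfrac{2\varphi(c)}{s}\mathbf 1_{B_{v(c)}},\ -\varphi(c),\ 1\Big),\qquad x_u=(\mathbf 1_{A_u},\ 1,\ 0).$$

Each remaining candidate receives the vector $(\mathbf 0,\,0,\,-r/2-\lceil\ln n\rceil)$, so its column is constant. The dimension is $n^{o(1)}$. For the $K$ assigned candidates,

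$$\langle y_c,x_u\rangle=\varphi(c)\big(2\theta(B_{v(c)},A_u)-1\big).$$

We check smoothness. The second factor lies in $[-1,1]$. If $v(c)=v(c')$, or if one of $\varphi(c),\varphi(c')$ is zero, the scores at $c$ and $c'$ differ by at most $|\varphi(c)-\varphi(c')|\le d(c,c')$. Otherwise they differ by at most

$$\varphi(c)+\varphi(c')=r-d(c,v(c))-d(c',v(c'))\le d(c,c'),$$

because $d(v(c),v(c'))>r$.

At a node $v\in P$, multiply all weights by $e^{r/2}$. An assigned candidate then has weight $e^{r\theta}$, and the remaining candidates have total weight at most 1. Since $r\eta\to0$, the remaining candidates and those with $\theta\le\eta$ together weigh at most $2K+1\le3e^r$ for large $n$.

If some candidate has $\theta=1$ at $v$, an exact sample therefore has $\theta>\eta$ with probability at least $1/4$. A sample with error $1/10$ has this property with probability at least $0.15$.

Run the supposed sampler a constant number of times on every pair of blocks, and accept if an output at a node of $P$ has $\theta>\eta$. This never accepts in the second case, and it accepts with probability at least $2/3$ in the first. The total time is

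$$n^{2-\rho+o(1)}\big(n^{\rho-\varepsilon}+n\big)=n^{2-\min\{\varepsilon,\,\rho-1\}+o(1)},$$

which contradicts SETH. ∎
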